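# The Leap of the Coupling: The Exact Ambient-Dimension Cost of Privacy in Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In vertical federated learning each party compresses a high-dimensional record into a score, and the label depends on the parties only through these scores. One may hope that privacy then costs nothing in the ambient feature dimension $D$. We determine the exact exponent of $D$ for every coupling of one binary, possibly stochastic, score per party, with Gaussian features, record-level differential privacy and no trusted curator. The exponent is set by an integer $k$, the *leap* of the coupling. If $k=1$, only the intrinsic dimension of the loadings matters. If $k\ge2$, then $D^{k-1+o(1)}$ records are necessary and sufficient to learn them (Thm. 1). This holds even for rank-one tensor loadings, for which a trusted curator may need only $\mathrm{polylog}(D)$ records. With $D^a$ records, the optimal prediction risk converges to a step function of $a$ that jumps only at integers, and we identify every step. The lower bound (Thm. 2) covers all protocols with polynomially many rounds, with no limit on message length, computation or reuse of records. As a consequence, a Boolean fusion rule is dimension-free for every score distribution if and only if it is a linear threshold function (Cor. 2).

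**Index Terms**—Differential privacy, vertical federated learning, low-rank tensor models, leap complexity, interactive lower bounds.

## I. INTRODUCTION

In vertical federated learning (VFL), several parties hold different measurements of the same individuals and fit one predictor. Each party keeps a local loading and contributes a low-dimensional score. The local records may be very large tensors, although the loadings have few parameters.

Faes and Amir Haeri [1] ask whether the cost of privacy must grow with the ambient dimension $D=\prod_n I_n$ of these tensors. For an additive coupling, they show that perturbing the optimal score raises the prediction risk by an amount that does not involve $D$. This leaves open how many records the parties need to *find* good scores privately, and what happens when the scores interact.

We answer both questions in a Gaussian model. A party that does not yet know its loading cannot aim its privacy budget at it, so what it reveals about a record has correlation only about $D^{-1/2}$ with its score. If $k$ parties must find their loadings together, each receives the product of $k-1$ such weak signals. This suggests that $D^{k-1}$ records are needed. We prove that no amount of adaptivity within polynomially many rounds does better.

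*a) Contributions:*

1) **The exponent for every coupling** (Thm. 1). For each noninteger $a>0$ we identify which parties can learn from $D^a$ records, and the limiting optimal risk. The scores may be dependent.

2) **An interactive lower bound of arbitrary polynomial degree** (Thm. 2). It can far exceed the communication complexity of the task, so it cannot be obtained by bounding total information leakage.

3) **Low rank does not remove the cost** (Cor. 1). For $k\ge2$, rank-one tensor loadings have the same exponent as unrestricted ones.

4) **A characterization of dimension-free fusion** (Cor. 2). Among Boolean rules, exactly the thresholded sums are dimension-free for all score distributions.

## II. RELATED WORK

*a) Private estimation on vertically split data:* Minimax rates are known for a scalar correlation [2] and under componentwise local privacy [3]. The closest high-dimensional results concern two parties. Auddy, Cai and Chakraborty [4] treat linear regression with protocols that use each block of records once, for at most two messages. Zare Moayedi et al. [5] treat covariance estimation with one message per party. In both, the unknown parameter itself has at least $D$ entries. Table I summarizes the comparison.

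**TABLE I.** Records needed at constant accuracy and privacy, up to subpolynomial factors.

| | parties | protocols in the lower bound | task | records |
|---|---|---|---|---|
| [4] | 2 | fresh blocks, two messages each | linear regression | $D$ |
| [5] | 2 | one message each | covariance, operator norm | $D^2$ |
| This work | any fixed number | polynomially many rounds | any coupling of leap $k\ge2$, even with $D^{o(1)}$ parameters | $D^{k-1}$ |

*b) Interactive lower bounds:* McGregor et al. [6] showed that independent inputs remain independent and weakly random given a private transcript, and that privacy bounds information cost; see also [7], [8]. We start from their first observation. Information cost alone cannot give our result, since posting $D^{o(1)}$ raw records, or $D^{1+o(1)}$ bits, solves our low-rank instances. Dudeja and Hsu [9] prove communication bounds for higher-order correlation analysis, with the data split by records.

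*c) Leap complexity and aggregation:* The leap is due to Abbe, Boix-Adserà and Misiakiewicz [10]. We apply to parties the variant of [11], which allows transformations of the label. For $k\ge2$, [10] conjectures that online gradient descent needs about $D^{k-1}$ samples and that reusing samples lowers the exponent to $k/2$. Under vertical privacy we show that $k-1$ is an information-theoretic limit. Our algorithm is a private form of tensor power iteration [12]. Threshold functions also characterize aggregation in information markets [13], by the duality we use in Cor. 2. Dimension-free collaboration without privacy is studied in [14].

*d) Techniques:* Lemma 1 uses the averaging argument behind statistical dimension [15]. Lemma 2 adapts Austin's idea of splitting a measure until its pieces are concentrated [16]; see also [17]. Here the splitting must happen online and must leak little about every single record.

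## III. SETUP

*a) Coupled model:* There are $m$ independent records. Party $p\in[P]$ holds $x_p\in\mathbb R^D$ for each record, and a label holder has $y$ in a finite set. Party $p$ has an unknown unit loading $\theta_p\in\Theta$ and a known nondecreasing, nonconstant activation $\sigma_p:\mathbb R\to[0,1]$. Its features and its unobserved score $s_p\in\{\pm1\}$ satisfy
$$x_p\sim\mathcal N(0,I_D),\qquad \Pr[s_p=1\mid x_p]=\sigma_p(\langle\theta_p,x_p\rangle). \tag{1}$$
The *coupling* is any known law $\nu$ of $(s_1,\dots,s_P,y)$ whose score marginals agree with (1). A record is generated by drawing $(s,y)\sim\nu$ and then drawing each $x_p$ independently from its conditional law given $s_p$.

Step activations give *hard scores*, for which the label is an arbitrary noisy function of $P$ halfspaces. Smooth activations give multilinear fusion of real-valued units, such as $\mathbb E[y\mid x]=\prod_p\tanh\langle\theta_p,x_p\rangle$.

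Let $\chi_p$ be $s_p$ standardized to mean zero and variance one. Put $\chi_S=\prod_{p\in S}\chi_p$ and $\psi_p(z)=\mathbb E[\chi_p\mid\langle\theta_p,x_p\rangle=z]$.

*b) Protocols:* In each round one party, determined by the transcript so far, posts a message from a finite alphabet of any size. A party's *view* is its own table together with the transcript. Its messages and outputs are randomized functions of its view.

**Definition 1** (Privacy). *A protocol is $(\varepsilon,\delta)$-private if replacing one party's entry in one record changes the probability of any set of transcripts from $q$ to at most $e^\varepsilon q+\delta$.*

Each party outputs a unit vector $v_p$ and an encoder $e_p:\mathbb R^D\to[D]$. Outputs stay local and need not be private. The *risk* is the expected error probability, on a fresh record, of the best rule for predicting $y$ from $(e_p(x_p))_p$.

Let $\mathrm{err}^*(A)$ be the Bayes error of predicting $y$ from $(x_p)_{p\in A}$ with known loadings. Only the projections $\langle\theta_p,x_p\rangle$ matter, so it does not depend on $D$.

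**Assumption 1.** *(i) $P,\nu,\sigma_p,\varepsilon$ are fixed and $D\to\infty$. (ii) $D^{-O(1)}\le\delta=o(1/m)$, and protocols have $T=D^{O(1)}$ rounds. (iii) $\Theta$ supports a* spread *prior, meaning that for every fixed $q$,*
$$\sup_{\|v\|=1}\big(\mathbb E_\theta|\langle v,\theta\rangle|^q\big)^{1/q}\le D^{-1/2+o(1)} .$$

The sphere satisfies (iii), as do low-rank tensor classes (Cor. 1). The *intrinsic dimension* $h$ is the logarithm of the size of a smallest $(1/D)$-net of $\Theta$.

**Definition 2** (Leap). *Let $\mathcal S$ consist of the nonempty $S\subseteq[P]$ with $\mathbb E[\chi_S\mathbf 1\{y=y_S\}]\ne0$ for some label $y_S$. Starting from $A=\emptyset$, repeatedly add any $S\in\mathcal S$ with $|S\setminus A|\le j$, and call the final set $A_j$. The* leap *$k$ is the least $j\ge1$ with $A_j=A_P$.*

The set $A_j$ does not depend on the order of the additions. Parties outside $A_P$ are independent of everything else. The functions $\chi_B\mathbf 1\{y=y_0\}$ with $B\subseteq A_j$ span all functions of $(s_{A_j},y)$, so
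$$\mathbb E[\chi_S\mid s_{A_j},y]=0\quad\text{whenever } S\cap A_j=\emptyset,\ 1\le|S|\le j. \tag{2}$$

*c) Preliminaries:* We use randomized response, the Gaussian and exponential mechanisms [18], and the Efron–Stein inequality. We also use three standard facts.

- A polynomial $g$ of degree $\ell$ in independent Gaussians or signs has $\|g\|_q\le(q-1)^{\ell/2}\|g\|_2$ for $q\ge2$ [19].
- For independent $X_1,\dots,X_m$, the chain rule gives $I(\pi;X)\le\sum_iI(\pi;X_i\mid X_{-i})$.
- Let $\Gamma$ be a strictly positive law on a finite product set. Among laws $Q$ with prescribed marginals $\mu^p$, the minimizer of $\mathrm{KL}(Q\|\Gamma)$ has the form $\Gamma\prod_pb_p$. Here $b_p$ depends on the $p$-th factor and is positive exactly on the support of $\mu^p$ [20].

## IV. THE LEAP DETERMINES THE COST

**Theorem 1** (Exact exponent). *Under Assumption 1, fix an integer $j\ge1$ and $\gamma\in(0,1)$.*

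*(a) Suppose $j\ge2$ and $m\ge D^{j-1+\gamma}$, or $j=1$ and $m/h\to\infty$. Then Algorithm 1 is private. Uniformly over the loadings, it achieves $|\langle v_p,\theta_p\rangle|\to1$ in probability for all $p\in A_j$, and risk at most $\mathrm{err}^*(A_j)+o(1)$.*

*(b) Suppose $m\le D^{j-\gamma}$ and the loadings are drawn independently from the spread prior. Then every private protocol has $\langle v_p,\theta_p\rangle\to0$ in probability for all $p\notin A_j$, and risk at least $\mathrm{err}^*(A_j)-o(1)$.*

*Hence for $k\ge2$, learning the loadings in $A_P$ takes $D^{k-1+o(1)}$ records. If $m=D^a$ with $a>0$ not an integer and $h=o(m)$, the minimax risk converges to $\mathrm{err}^*(A_{\lceil a\rceil})$.*

---

**Algorithm 1:** Private leap iteration

**Input:** a sequence of sets $S\in\mathcal S$ that builds $A_j$, each adding at most $j$ *new* parties.

1. Split the records into $O(1)$ batches of size $m'=\Theta(m)$. Each party draws $v_p$ uniformly from the sphere.
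2. For each $S$ in turn, make $\lceil1/\gamma\rceil+1$ sweeps over its new parties $r$. For each $r$, take a fresh batch and run lines 3–4.
3. The label holder posts randomized responses of $\mathbf 1\{y_i=y_S\}$. Each $p\in S\setminus\{r\}$ posts randomized responses of $\mathrm{sign}\langle v_p,x_{p,i}\rangle$. Let $z_i$ be the product of the debiased responses.
4. If $j\ge2$, party $r$ sets $v_r\propto\sum_iz_i\,\mathrm{clip}_{2\sqrt D}(x_{r,i})+\mathcal N(0,\varsigma^2I_D)$. If $j=1$, it selects $v_r$ from the net by the exponential mechanism with utility $|\sum_iz_i\,\mathrm{sign}\langle v,x_{r,i}\rangle|$.

---

*Proof of Theorem 1(a).* Each entry of a record is used in at most one randomized response or one update in line 4. Everything else is post-processing. The $z_i$ are bounded, so $\varsigma^2=O(D\log D)$ gives privacy.

Let $Z\sim\mathcal N(0,1)$. For a unit vector $v$ with $c=\langle v,\theta_p\rangle$,
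$$\mathbb E[\mathrm{sign}\langle v,x_p\rangle\mid s,y]=\omega_p(c)\chi_p,\qquad \omega_p(c)=\mathbb E\Big[\psi_p(Z)\,\mathrm{erf}\Big(\tfrac{cZ}{\sqrt{2-2c^2}}\Big)\Big].$$
The difference $\psi_p(z)-\psi_p(-z)$ is nonnegative for $z>0$ and positive for large $z$. So $\omega_p$ is odd, continuous and strictly increasing on $[-1,1]$, with $|\omega_p(c)|=\Omega(|c|)$. Similarly, $\mathbb E[x_r\mid s,y]$ is a positive constant times $\chi_r\theta_r$. By conditional independence,
$$\mathbb E[z_ix_{r,i}]=\lambda\theta_r,\qquad|\lambda|=\Omega\Big(\prod_{p\in S\setminus\{r\}}|\langle v_p,\theta_p\rangle|\Big).$$
We induct over the sets $S$, so the old parties have overlap $1-o(1)$. The following bounds hold with probability $1-o(1)$.

Let $j\ge2$. Clipping is inactive and $\varsigma^2\le m'$. By Chebyshev's inequality, the vector in line 4 differs from $m'\lambda\theta_r$ by at most $\sqrt{m'}\log D$ along $\theta_r$, and by at most $\sqrt{m'D}\log D$ in norm.

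Suppose all new parties have squared overlap at least $D^{b-1-o(1)}$, with $b\in[0,1]$. Initially this holds with $b=0$. At most $j-1$ senders are new, so
$$m'\lambda^2\ge D^{\gamma+b(j-1)-o(1)}\ge D^{\gamma+b-o(1)}.$$
The updated squared overlap is at least $D^{-o(1)}\min(1,m'\lambda^2/D)$. Each sweep therefore replaces $b$ by $\min(1,b+\gamma)$. In the last sweep $m'\lambda^2\ge D^{1+\gamma-o(1)}$, and the overlap is $1-o(1)$.

For $j=1$, Hoeffding's inequality shows that the utility divided by $m'$ equals $\Theta(1)\cdot|\omega_r(\langle v,\theta_r\rangle)|+o(1)$ uniformly over the net, with a factor that does not depend on $v$. The exponential mechanism loses a further $o(1)$. Again the overlap tends to one.

Finally, let $e_p$ round $\langle v_p,x_p\rangle$ to a centered $D$-point grid of mesh $D^{-1/2}$. For $p\in A_j$ this differs, up to a global sign, from $\langle\theta_p,x_p\rangle$ by $o(1)$ in probability. Approximating the Bayes rule by a rule that is constant on finitely many boxes gives the risk bound. $\square$

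## V. THE LOWER BOUND

**Theorem 2** (Parties outside $A_j$ learn nothing). *Under the hypotheses of Theorem 1(b), let $p\notin A_j$. The joint law of $\theta_p$ and the view of party $p$ is within $o(1)$ in total variation of a law under which they are independent.*

The transcript biases each score by about $D^{-1/2}$ (Lemmas 1–2), and another party feels only the product of $j$ such biases (Lemma 3). A variance identity then adds these effects in squares over the records, giving about $mD^{-j}$. The main obstacle is that the biases are known to be small only when no party has learned anything. Lemmas 4–6 remove this circularity.

### A. The null model

Call the parties outside $A_j$ *hidden*. Condition on the labels and on all variables of the parties in $A_j$. Every bound below is uniform in this conditioning. A hidden party can now generate the others' messages, so we assume that only hidden parties speak, for exactly $T$ rounds. From here on $p,q$ denote hidden parties and $\theta$ their loadings.

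Let $X^p$ be the table of party $p$ and $U^p\in\{\pm1\}^m$ its column of scores. The array $U=(U^p)_p$ has law $\Gamma=\bigotimes_i\nu_i$. By (2), each row law $\nu_i$ is $j$-wise independent and has the original marginals. Write $\Gamma_p$ for the law of $U^p$.

Mix each $\nu_i$ with the product of its marginals, giving the product weight $1/(mD)$. This changes the data law by at most $1/D$ and preserves $j$-wise independence. Every atom of $\nu_i$ now has mass at least $D^{-O(1)}$. Let $\mathbb P_1$ be the resulting model. Let $\mathbb P_0$ be the *null* model, in which $\Gamma$ is replaced by $\bigotimes_p\Gamma_p$. Under $\mathbb P_0$ the tables are independent Gaussian arrays, independent of $\theta$.

The *state* after $t$ rounds is $(\theta,\pi_t)$, where $\pi_t$ is the transcript. The transcript likelihood factors over the parties, so under $\mathbb P_0$ they remain independent given the state. Let $\mu_t^p=\phi_t^p\Gamma_p$ be the null posterior of $U^p$. It is a $\mathbb P_0$-martingale and changes only when $p$ speaks.

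For nonnegative functions $b=(b_q)$ on $\{\pm1\}^m$, define
$$\Gamma[b]=\Gamma\prod_qb_q(U^q),\qquad K_p[b](u)=\mathbb E_\Gamma\Big[\prod_{q\ne p}b_q(U^q)\,\Big|\,U^p=u\Big].$$
The two models agree conditionally on $(\theta,U)$. Therefore
$$d\mathbb P_1(\theta,\pi_t,U)=d\mathbb P_0(\theta,\pi_t)\,\Gamma[\phi_t](U). \tag{3}$$
The likelihood ratio of the state is the total mass $Z_t$ of $\Gamma[\phi_t]$. The likelihood ratio of the *extended view* $(\theta,\pi_t,X^p,U^p)$ is $R_t^p(U^p)$, where $R_t^p=K_p[\phi_t]$.

Set
$$\alpha=\frac{\gamma}{4j+2},\qquad\eta=D^{-1/2+\alpha},\qquad\kappa=mD^\alpha\eta^{2j}\le D^{-\gamma/2}.$$
A quantity is *negligible* (negl) if it is $D^{-\omega(1)}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible mass. These bounds, and all implied constants, are uniform over rounds and states.

Let $u^{\oplus i}$ be $u$ with coordinate $i$ flipped. A function $f$ is *$\rho$-smooth at $u$* if $f(u)>0$ and $|f(u^{\oplus i})/f(u)-1|\le\rho$ for all $i$.

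### B. Small biases and concentration

The next two lemmas are proved in the Appendix.

**Lemma 1** (Unknown loadings hide scores). *Fix $C$. For large $D$, every $f$ with $0\le f\le D^C$ and $\mathbb E_xf\le1$, where $x\sim\mathcal N(0,I_D)$, satisfies*
$$\Pr_{\theta_p}\big[\,|\mathbb E_xf(x)\psi_p(\langle\theta_p,x\rangle)|>\eta\,\big]\le D^{-C}.$$

**Lemma 2** (Regularizing the protocol). *The protocol can be extended, without using $\theta$, by letting each speaker append extra bits or abort. The extension has weights $w_{i,t}^p\ge1$ that depend on $(X^p,\pi_t)$, are nondecreasing in $t$, and satisfy $\sum_iw_{i,t}^p\le e^4mD^\alpha$. Under $\mathbb P_0$:*

*(a) An abort has probability $o(1)$.*

*(b) W.o.p., $\phi_t^p$ is $O(\eta)$-smooth at $U^p$ for all $t$ and $p$.*

*(c) Given any state without an abort, every function $g$ from $\{\pm1\}^m$ to a Euclidean space satisfies*
$$\mathrm{Var}\,g(U^p)\le4\sum_i\mathbb E\big[w_{i,t}^p\|g(U^p)-g(U^{(i)})\|^2\big]+\mathrm{negl}\cdot\max\|g\|^2. \tag{4}$$
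*Here the variance is summed over coordinates, and $U^{(i)}\in\{U^p,(U^p)^{\oplus i}\}$ is a random vector with law $\mu_t^p$.*

We now run the extended protocol, with the same rules under both models.

**Lemma 3** (Biases multiply). *Always $K_p[b](u^{\oplus i})\le D^{O(1)}K_p[b](u)$. Moreover,*
$$\Gamma[b]\big(K_p[b]\text{ is not }O(\eta^j)\text{-smooth at }U^p\big)\le D^{O(1)}\,\Gamma[b]\big(\text{some }b_q\text{ is not }O(\eta)\text{-smooth at }U^q\big).$$

*Proof.* Fix $i$ and $u$. Let $r(s)$ be the average of $\prod_{q\ne p}b_q$ over row $i$, given $U_i^p=s$ and the other rows. Then $K_p[b](u)=\mathbb E\,r(u_i)$, where the law of the other rows depends only on $u_{-i}$. The lower bound on the atoms of $\nu_i$ gives $r(-s)\le D^{O(1)}r(s)$, which proves the first claim.

Let $E$ be the event, determined by the other rows, that every $b_q$ with $q\ne p$ has the form $c_q(1+\beta_q\chi_q)$ in coordinate $i$, with $\beta_q=O(\eta)$. It holds whenever each $b_q$ is $O(\eta)$-smooth at $U^q$. On $E$, expand the product. By $j$-wise independence, the terms of degree $1,\dots,j-1$ have mean zero given $U_i^p$. Thus $r(\pm1)=(1+O(\eta^j))\prod_qc_q$, and
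$$\Big|\frac{K_p[b](u^{\oplus i})}{K_p[b](u)}-1\Big|\le O(\eta^j)+D^{O(1)}\,\Gamma[b](E^c\mid U^p=u).$$
Apply Markov's inequality and sum over $i$. $\square$

**Lemma 4** (Tails). *Let $\mu=\mu_t^p$ at a state without an abort. Let finitely many functions $F_a\ge0$ and numbers $\rho_a\ge0$ satisfy $\sum_a\rho_aF_a\le1$ pointwise and $\mu(F_a\le2)\ge1/(2P)$. Let $B_a$ be the set where $F_a$ is not $O(\eta^j)$-smooth. Then*
$$\sum_a\rho_a\int_{F_a>D}F_a\,d\mu\le D^{O(1)}\sum_a\rho_a\int_{B_a}F_a\,d\mu+\mathrm{negl}. \tag{5}$$

*Proof.* Put $J(c)=\sum_a\rho_a\int_{F_a>c^2}F_a\,d\mu\le1$. For $c\ge2$ let $g_a=\sqrt{\rho_a}(\sqrt{F_a}-c)_+$, so that $\|g\|\le1$. Each $g_a$ vanishes on a set of measure at least $1/(2P)$. Hence $J(2c)\le4\,\mathbb E\|g\|^2\le8P\,\mathrm{Var}\,g$.

Apply (4). If $F_a$ is smooth at $U^p$ or at $U^{(i)}$, the squared increment of $g_a$ is at most $O(\eta^{2j})\rho_aF_a(U^p)\mathbf 1\{F_a(U^p)>c^2/4\}$. Otherwise both points lie in $B_a$, and it is at most $\rho_a(F_a(U^p)+F_a(U^{(i)}))$. Both points have law $\mu$, so
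$$J(2c)\le O(\kappa)J(c/2)+\mathcal E,$$
where $\mathcal E$ has the form of the right side of (5). Iterating $\lfloor\log_{16}D\rfloor$ times gives $J(\sqrt D)\le\mathrm{negl}+2\mathcal E$. $\square$

### C. Transferring rare events to the true model

Assume $j\ge2$. Call a state *regular* if three conditions hold: there has been no abort; $Z_t\le D$; and each $\phi_t^p$ is $O(\eta)$-smooth outside a set of $\mu_t^p$-measure at most $\xi_1$. Here $\xi_1$ is the square root of the negligible failure bound in Lemma 2(b).

By Lemma 2 and the maximal inequality for the martingale $Z_t$, all states are regular with $\mathbb P_0$-probability $1-o(1)$. Let $\tau$ be the first irregular time, or $T$ if there is none.

A direct induction over rounds would lose a factor $D^{O(1)}$ in every round. We avoid this by comparing (3), afresh at each state, with a law whose marginals are exactly the null posteriors.

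**Lemma 5** (A coupling of the null posteriors). *At a regular state there are positive functions $r_p$ with the following properties, where $b_p=\phi_t^p/r_p$.*

*(a) $Q=\Gamma[b]$ is a probability law with marginals $\mu_t^p$, and $r_p=K_p[b]$.*

*(b) Under $\mu_t^p$, w.o.p., $r_p$ is $O(\eta^j)$-smooth.*

*(c) There are sets $G_t^p$ with negligible complement under $\mu_t^p$ such that $\Gamma[\phi_t]\le2D^{P+1}Q$ on $G_t=\prod_pG_t^p$.*

*Proof.* (a) Let $Q=\Gamma[b]$ minimize $\mathrm{KL}(Q\|\Gamma)$ among laws with these marginals. The marginal constraint reads $\phi_t^p=b_pK_p[b]$.

(b) Fix $i$. Let $E_p$ be the event, determined by $U_{-i}^p$, that the two values of $\phi_t^p$ in coordinate $i$ are positive and within a factor $1+O(\eta)$. Then $E=\bigcap_pE_p$ holds w.o.p. under $Q$.

On $E_p$ we have $\bar\chi_p:=\mathbb E_Q[\chi_p(U_i^p)\mid U_{-i}^p]=O(\eta)$. Also, $b_p$ is proportional to $e^{\beta_p\chi_p}$ in coordinate $i$, with $\beta_p=O(\log D)$ by the first claim of Lemma 3. Set $\beta_p=0$ off $E_p$.

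Let $g_p=\mathrm{sign}(\beta_p)(|\beta_p|-\lambda)_+$, where $\lambda=C_1\eta$ and $C_1$ is a large constant. Since $g_p$ depends only on $U_{-i}^p$,
$$\mathbb E_Q\sum_pg_p\big(\chi_p(U_i^p)-\bar\chi_p\big)=0.$$
On $E$, the law of row $i$ given the other rows is proportional to $\nu_ie^{\beta\cdot\chi}$. The mean of $\chi$ under this law is $\nabla\Psi(\beta)$, where $\Psi(\beta)=\log\mathbb E_{\nu_i}e^{\beta\cdot\chi}$. Hence
$$\mathbb E_Q\big[\mathbf 1_E\;g\cdot(\nabla\Psi(\beta)-\bar\chi)\big]\le\mathrm{negl}. \tag{6}$$

We claim that on $E$ the integrand is at least $\lambda\|g\|_\infty/2$. Pairwise independence gives $\nabla\Psi(\beta)=\beta+O(\|\beta\|_\infty^2)$. Let $c_1$ be a small constant.

- If $\|\beta\|_\infty\le\lambda$, then $g=0$.
- If $\lambda<\|\beta\|_\infty\le c_1$, then $g\cdot\beta\ge\|g\|_\infty\|\beta\|_\infty$. The remaining terms are $\|g\|_\infty\,O(\|\beta\|_\infty^2+\eta)$, which is at most half of this.
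- If $\|\beta\|_\infty>c_1$, convexity along the ray gives $\beta\cdot\nabla\Psi(\beta)\ge c_1\|\beta\|_\infty/2$. Since $g=\beta+O(\lambda)$ and $\nabla\Psi$ is bounded, the integrand is at least $c_1\|\beta\|_\infty/4$.

This proves the claim. By (6), $\|\beta\|_\infty\le2\lambda$ w.o.p. After a union bound over $i$, every $b_p$ is $O(\eta)$-smooth w.o.p. Lemma 3 gives (b).

(c) Choose $c_p$ with $\mu_t^p(r_p<c_p)\le1/(2P)\le\mu_t^p(r_p\le c_p)$. Since $\Gamma[\phi_t]=Q\prod_pr_p$, we have $D\ge Z_t\ge\frac12\prod_pc_p$. Apply Lemma 4 to the single function $\min(r_p/c_p,D^2)$ with $\rho=D^{-2}$. It shows that $G_t^p=\{r_p\le Dc_p\}$ has negligible complement. On $G_t$ we have $\prod_pr_p\le2D^{P+1}$. $\square$

**Lemma 6** (Domination). *Let $D_1=2D^{P+2}$. Every event $B$ determined by one party's extended view at time $t\wedge\tau$ satisfies $\mathbb P_1(B)\le D_1\mathbb P_0(B)+\mathrm{negl}$.*

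*Proof.* Define a measure $\tilde{\mathbb P}_t$ as follows. Draw the state from $\mathbb P_0$ restricted to $\{t<\tau\}$, and draw $U\sim Q$. Then draw the tables and the next message $a$ from their conditional law given the state and $U$. By (3) and Lemma 5(c), $\mathbb P_1\le2D^{P+1}\tilde{\mathbb P}_t$ on $\{t<\tau,\ U\in G_t\}$.

Let $q$ be the speaker. Since $Q$ has marginal $\mu_t^q$, the extended view of $q$ at time $t+1$ has its null law under $\tilde{\mathbb P}_t$.

Let $\rho_a$ be the null probability of $a$ given the state. Let $b^a$ be $b$ with $b_q$ replaced by $\phi_{t+1}^q/r_q$. Given the state, $(a,U)$ has law $\rho_a\Gamma[b^a]$. For $p\ne q$, the extended view of $p$ therefore has density $F_a=K_p[b^a]/r_p$ with respect to its null law. We have $\sum_a\rho_aF_a=1$ and
$$\int F_a\,d\mu_t^p=\mathbb E_Q[\phi_{t+1}^q/\phi_t^q]=1,$$
so $\mu_t^p(F_a\le2)\ge1/2$.

Under $\tilde{\mathbb P}_t$, every component of $b^a$ is $O(\eta)$-smooth w.o.p. This follows from regularity and Lemma 5(b), together with Lemma 2(b) for the speaker. By Lemmas 3 and 5(b), $F_a$ is $O(\eta^j)$-smooth at $U^p$ w.o.p. Averaging (5) over states gives $F_a(U^p)\le D$ w.o.p.

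Thus, for any event $B$ of one party's extended view at time $t+1$,
$$\mathbb P_1(B,\ t<\tau,\ U\in G_t)\le D_1\mathbb P_0(B,\ t<\tau)+\mathrm{negl}. \tag{7}$$
Apply (7) to the null-negligible events $B=\{t+1<\tau,\ U^p\notin G_{t+1}^p\}$ and sum over $p$ and $t$. At $t=0$ each $U^p$ has law $\mu_0^p$ under $\mathbb P_1$. So under $\mathbb P_1$, w.o.p., $U\in G_t$ for all $t<\tau$, and this condition can be dropped from (7). Splitting $B$ according to the value of $t\wedge\tau$ finishes the proof. $\square$

### D. Proof of the lower bound

*Proof of Theorem 2.* Under $\mathbb P_0$ the view is independent of $\theta$. It therefore suffices to prove $\mathbb E_0|R_\tau^p(U^p)-1|\to0$, with $\tau=T$ when $j=1$. Indeed, aborts and early stopping are visible in the extended view, so they then have probability $o(1)$ under $\mathbb P_1$ too. In their absence the extended transcript contains the original one.

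*Case $j=1$.* By Lemma 2(b),
$$\mathbb E_0\,\mathrm{KL}(\mu_T^p\|\Gamma_p)\le\sum_iI(\pi_T;U_i^p\mid U_{-i}^p,\theta)=O(m\eta^2)=o(1).$$
By Pinsker's inequality, $\mathbb E_0\int|\phi_T^p-1|\,d\Gamma_p\to0$.

Under $d\mathbb P_0(\theta,\pi_T)\,\Gamma(U)$, the product $\prod_q\phi_T^q$ has mean one. Also $(1-\prod_q\phi_T^q)_+\le\sum_q(1-\phi_T^q)_+$. So the product tends to one in $L^1$. Integrating out the other parties gives $\mathbb E_0\int|\phi_T^pR_T^p-1|\,d\Gamma_p\to0$. The triangle inequality completes this case.

*Case $j\ge2$.* Stop all processes at $\tau$. The function $R_t^p$ is linear in each $\phi_t^q$ with $q\ne p$, and it does not change when $p$ speaks. Hence $R_t^p(U^p)$ and $R_t^p((U^p)^{\oplus i})$ are $\mathbb P_0$-martingales for the extended view of $p$.

Lemma 6 gives $\mathbb E_0(R_t^p(U^p)-D_1)_+\le\mathrm{negl}$. Put $Y_t^p=\min(R_t^p,D_2)$ for a sufficiently large $D_2=D^{O(1)}$. By the first claim of Lemma 3, this truncation changes both martingales negligibly in $L^1$. Their truncated increments are therefore orthogonal, up to negl, to all polynomially bounded functions of the earlier extended view.

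The means $z_t^p=\int Y_t^p\,d\mu_t^p$ are at most $D_2$ and are negligibly close to $Z_t$ in $L^1$. We may thus use any one of them as $z_t$ in the potential
$$\Phi_t=z_t^2+\sum_p\mathrm{Var}_{\mu_t^p}Y_t^p,\qquad\Phi_0=1.$$

Suppose $q$ speaks. Then $(z_t^q)^2+\mathrm{Var}_{\mu_t^q}Y_t^q=\int(Y_t^q)^2d\mu_t^q$ is preserved in expectation, because $Y^q$ is unchanged and $\mu^q$ is a martingale. For $p\ne q$ the law $\mu^p$ is unchanged. By orthogonality, the expected variance of $Y^p$ grows by $\mathbb E_0\mathrm{Var}_{\mu_t^p}(Y_{t+1}^p-Y_t^p)$, up to negl.

Let $N_{i,t}^p=Y_t^p(U^p)-Y_t^p((U^p)^{\oplus i})$. By (4),
$$\begin{aligned}\mathbb E_0\Phi_T-1&\le4\sum_{p,i,t}\mathbb E_0\big[w_{i,t}^p(N_{i,t+1}^p-N_{i,t}^p)^2\big]+\mathrm{negl}\\&\le4\sum_{p,i}\mathbb E_0\big[w_{i,T}^p(N_{i,T}^p)^2\big]+\mathrm{negl}.\end{aligned} \tag{8}$$
For the second line, orthogonality replaces each squared increment by $(N_{i,t+1}^p)^2-(N_{i,t}^p)^2$. The sum over $t$ is then bounded by a telescoping one, because the weights are nondecreasing. The number of rounds has disappeared from the main term.

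By Lemmas 2(b) and 6, all $\phi_T^q$ are $O(\eta)$-smooth w.o.p. under $\mathbb P_1$. By Lemma 3, $R_T^p$ is then $O(\eta^j)$-smooth at $U^p$ w.o.p. under $\mathbb P_1$. Where it is smooth, $|N_{i,T}^p|\le O(\eta^j)Y_T^p(U^p)$. Elsewhere $(N_{i,T}^p)^2\le D^{O(1)}R_T^p(U^p)$, which has negligible null expectation on that event.

Since $\mathbb E_0Y_T^p(U^p)^2\le\mathbb E_0\Phi_T+\mathrm{negl}$, inequality (8) becomes
$$\mathbb E_0\Phi_T\le1+O(\kappa)\,\mathbb E_0\Phi_T+\mathrm{negl}.$$
As $\kappa\to0$, the variable $Y_T^p(U^p)$ has second moment at most $1+o(1)$. Its mean is $1-\mathrm{negl}$, so it tends to one in $L^2$. Hence $R_\tau^p(U^p)\to1$ in $L^1$. $\square$

*Proof of Theorem 1(b).* Let $p$ be hidden, and suppose first that $(v_p,e_p)$ is independent of $\theta_p$. Then $\langle v_p,\theta_p\rangle\to0$ by Assumption 1(iii).

Apply Lemma 1 with $C=2$ to the normalized indicator of each value of $e_p$ that has probability at least $D^{-2}$. The other values have total probability at most $1/D$. So with probability $1-o(1)$, the law of $e_p(x_p)$ given $s_p$ is within $o(1)$ of its unconditional law.

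By Theorem 2, both conclusions hold for the actual protocol. The features are independent given $(s,y)$. Replacing all hidden encodings of a fresh record by independent noise therefore changes the joint law of encodings and label by $o(1)$. After this replacement no rule has error below $\mathrm{err}^*(A_j)$. $\square$

## VI. INSTANTIATION AND DISCUSSION

*a) Low-rank tensor loadings:* View each local record as an $I_1\times\dots\times I_M$ tensor, so that $D=\prod_nI_n$.

**Corollary 1** (Low rank does not lower the exponent). *Let $\min_nI_n\to\infty$. Theorem 1 applies to every class $\Theta$ that contains the normalized rank-one sign tensors, including block-term classes of any rank and core sparsity. In particular, take $P\ge2$ independent parties, labels in $\{\pm1\}$, and $\mathbb E[y\mid x]=\prod_p\tanh\langle\theta_p,x_p\rangle$. Then beating a coin toss by a constant takes $(\prod_nI_n)^{P-1+o(1)}$ records.*

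*Proof.* Take $\theta=D^{-1/2}u_1\otimes\dots\otimes u_M$ with uniform sign vectors $u_n$. For a unit $v$, $\langle v,\theta\rangle$ is a polynomial of degree $M=o(\log D)$ with second moment $1/D$. Its $L^q$ norm is at most $(q-1)^{M/2}D^{-1/2}$, so this prior is spread. In the example, $y=\prod_ps_p$ with independent uniform scores. Thus $\mathcal S=\{[P]\}$ and $A_{P-1}=\emptyset$. $\square$

A trusted curator reaches the Bayes error once $m/h\to\infty$, by the exponential mechanism over nets [21]. For rank-one loadings $h=O(\sum_nI_n\log D)$. With three parties holding $I\times I$ matrices, the curator needs about $I\log I$ records in the example, while the federation needs $I^{4+o(1)}$. With $I_n\approx\log D$, the curator needs only $\mathrm{polylog}(D)$.

*b) Which fusion rules are dimension-free:* The next result explains the special position of additive coupling.

**Corollary 2** (Dichotomy). *Let the scores be hard and $y=g(s)\in\{\pm1\}$. If $g$ is a linear threshold function, then for every law of the scores the risk tends to zero once $m/h\to\infty$. Otherwise there is a law of the scores for which every private protocol has risk $1/2-o(1)$ whenever $m\le D^{1-\gamma}$. Parties whose score is constant under the given law are omitted.*

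*Proof.* Let $g=\mathrm{sign}\,\ell$, with $\ell$ affine and nowhere zero on the cube. The quantity $\mathbb E[\ell(s)\mid s_{A_1},y]$ has sign $y$. By (2) it depends only on $s_{A_1}$, so $\mathrm{err}^*(A_1)=0$.

If $g$ is not a threshold function, the convex hulls of $g^{-1}(1)$ and $g^{-1}(-1)$ intersect. So these two sets carry laws with the same mean. Under their equal mixture the label is balanced and independent of each single score, so $A_1=\emptyset$. In both cases apply Theorem 1 with $j=1$. $\square$

*c) A learning curve:* Take independent uniform hard scores, labels in $\{\pm1\}$, $h=D^{o(1)}$, and
$$\mathbb E[y\mid s]=\tfrac17s_1+\tfrac27s_1s_2s_3+\tfrac47s_3s_4s_5s_6 .$$
Then $A_1=\{1\}$, $A_2=\{1,2,3\}$ and $A_3=[6]$. With $m=D^a$, the optimal private risk tends to $3/7$ for $0<a<1$, to $5/14$ for $1<a<2$, and to $3/14$ for $a>2$.

*d) The trust model:* Privacy here is information-theoretic, and every party sees the transcript. The bound does not apply to parties that emulate a curator by secure computation.

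The lower-bound proof needs only $\delta=o(1/m)$ and $\varepsilon=O(\log D)$. It therefore also constrains a server that, as in [1], broadcasts sums of clipped scores with Gaussian noise calibrated to the clip and to a constant total budget. The parties can emulate that server by each posting a finely rounded score with a $1/P$ share of the noise variance.

## VII. EXTENSIONS

The following cases are not settled here.

*a) Rounds and lower-order factors:* The polynomial bound on rounds enters through union bounds and the cost of announcing an abort. We have not removed it. Nor have we determined the $D^{o(1)}$ factor or the dependence on small $\varepsilon$.

*b) Richer scores:* With several scores per party, a general coupling can involve high Hermite degrees within one party. The correct exponent must then account for those degrees.

*c) Coordinate-sparse loadings:* Loadings supported on few raw features admit no spread prior. A party can then reveal its score accurately with inverse-polynomial probability, and Lemma 1 fails.

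## VIII. CONCLUSION

In the model studied here, the coupling decides whether privacy is dimension-free. If the parties can find their loadings one at a time, they pay only for the intrinsic dimension. If $k\ge2$ of them must do so together, they need $D^{k-1+o(1)}$ records, however low the rank. Posting one randomized bit per party and record attains this exponent.

## APPENDIX

*a) Proof of Lemma 1:* Drop the index $p$, and suppose the claim fails along a sequence of $D$. After possibly negating $\psi$, there is a set $B$ of prior mass at least $D^{-C}/2$ on which the correlation exceeds $\eta$. Put $g(x)=\mathbb E[\psi(\langle\theta,x\rangle)\mid\theta\in B]$, so that $\mathbb Efg>\eta$.

Hölder's inequality with an arbitrarily large exponent, together with Assumption 1(iii), gives for each fixed $\ell$
$$\sup_{\|v\|=1}\mathbb E\big[|\langle v,\theta\rangle|^\ell\mid\theta\in B\big]\le D^{-\ell/2+o(1)}. \tag{9}$$
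Let $c_\ell$ be the normalized Hermite coefficients of $\psi$, so $c_0=0$ and $\sum_\ell c_\ell^2\le1$. The degree-$\ell$ part of $g$ has squared norm $c_\ell^2\,\mathbb E\langle\theta,\theta'\rangle^\ell$, where $\theta,\theta'$ are independent draws from the prior conditioned on $B$.

For $\ell=1$ this expectation is $\|\mathbb E[\theta\mid B]\|^2$. For $\ell\ge2$ it is at most $\mathbb E\langle\theta,\theta'\rangle^2$. By (9), $\|g\|_2\le D^{-1/2+o(1)}$. Likewise, the part of degree above $\ell_0=\lceil2C+4\rceil$ has norm at most $D^{-\ell_0/4+o(1)}$.

We have $\|f\|_2\le D^{C/2}$ and $\|f\|_{q/(q-1)}\le D^{C/q}$. Hypercontractivity for the low-degree part now gives
$$\mathbb Efg\le D^{C/q}(q-1)^{\ell_0/2}D^{-1/2+o(1)}+D^{-1+o(1)}.$$
For a fixed $q>\max(2,C/\alpha)$ this is eventually less than $\eta$, a contradiction. $\square$

*b) The extension in Lemma 2:* Lemma 1 holds for every fixed $C$, so it holds for some $C(D)\le\log D$ that tends to infinity slowly enough. Put $\xi=D^{-C(D)/5}$. Then $\xi$ is negligible, $\log(1/\xi)=D^{o(1)}$, and Lemma 1 applies to functions bounded by $\xi^{-5}$.

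Fix a party with table $X=(X_1,\dots,X_m)$. Let $\mathcal M$ be the null posterior of $X$ given all symbols posted so far. Let $\mathbb E_i$ be conditional expectation under $\mathcal M$ given $X_{-i}$. The weights start at one. In its turn the party does the following.

1) It draws its original message. Consider the likelihood of all its original messages, including this one. If for some $i$ this exceeds $2e^\varepsilon$ times their likelihood with $X_i$ replaced by $0$, it posts "abort". Otherwise it posts the message.

2) While some function $G$ with $|G|\le1$ satisfies
$$\mathrm{Var}_{\mathcal M}G>\sum_i\mathbb E_{\mathcal M}\big[w_i(G-\mathbb E_iG)^2\big]+\xi, \tag{10}$$
it takes one such $G$, chosen from the transcript alone, and posts a sign with mean $G(X)/2$. It multiplies each $w_i$ by $\exp((G-\mathbb E_iG)^2(X))$. It then posts "abort" if $\sum_iw_i>mD^\alpha$, and "continue" otherwise.

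The protocol also aborts once the party has posted $\lceil\xi^{-2}\rceil$ signs. Nothing is posted after an abort. One update multiplies each weight by at most $e^4$, which gives the stated bound on the weights. All probabilities below are under $\mathbb P_0$.

*c) Each record leaks little:* Fix $i$ and put $n_0=\lceil2\xi^{-2}\rceil$. Consider a reference strategy that never reads $X_i$. At each of the fewer than $n_0$ opportunities to post "abort", it does so with probability $1/n_0$. It draws original messages as if $X_i=0$, and signs with mean $\mathbb E_iG/2$.

Let $\Lambda$ be the likelihood ratio of the party's symbols up to time $t$, true strategy over reference. Original messages contribute a factor at most $2e^\varepsilon$. Abort decisions contribute at most $e\,n_0$.

Given $X$ and the past, the factor from one sign has mean
$$1+\frac{(G-\mathbb E_iG)^2}{4-(\mathbb E_iG)^2}\le\exp\big((G-\mathbb E_iG)^2\big).$$
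So the product of these factors, divided by $w_i$, is a supermartingale. Since $w_i\le e^4mD^\alpha$, we get $\mathbb E\Lambda\le D^{O(1)}\xi^{-2}\le\xi^{-3}$.

Let $f$ be the density of $X_i$ given $(X_{-i},\pi_t)$ with respect to the Gaussian law. Then $f(X_i)=\Lambda\Lambda'$, where $\Lambda'$ is the reference probability of $\pi_t$ divided by its true probability, both given $X_{-i}$. Since $\mathbb E\Lambda'\le1$, Markov's and Jensen's inequalities give
$$\Pr[f(X_i)>\xi^{-5}]\le2\xi,\qquad I(\pi_t;X_i\mid X_{-i})\le3\log(1/\xi). \tag{11}$$

*d) Proof of Lemma 2(a):* Fix the data and $i$. Let $q_0$ be the probability that some prefix of the original transcript violates the bound in step 1. With $X_i$ replaced by $0$, this set of transcripts has probability at most $q_0/(2e^\varepsilon)$. Privacy gives $q_0\le q_0/2+\delta$. So step 1 aborts with probability at most $2m\delta=o(1)$.

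By Pinsker's inequality, each sign carries conditional information at least $\mathrm{Var}_{\mathcal M}G/8$ about $X$. The chain rule and (11) give
$$\mathbb E\sum_{\text{signs}}\mathrm{Var}_{\mathcal M}G\le8\,I(\pi_T;X)\le24\,m\log(1/\xi)=mD^{o(1)}.$$
Each term exceeds $\xi$, so the cap on the number of signs is reached with negligible probability.

Since $e^z-1\le14z$ on $[0,4]$, inequality (10) shows that one update raises $\sum_iw_i$ by at most $14\,\mathrm{Var}_{\mathcal M}G$ in conditional expectation. The final total weight therefore has mean $mD^{o(1)}$. It exceeds $mD^\alpha$ with probability $o(1)$. $\square$

*e) Proof of Lemma 2(b):* The loading is independent of $(X,\pi_t)$. Apply Lemma 1 to $f\mathbf 1\{f\le\xi^{-5}\}$. By (11), the rest of $f$ has expected mass at most $2\xi$. Hence, w.o.p.,
$$\big|\mathbb E[\chi_p(U_i^p)\mid\theta,\pi_t,X_{-i},U_{-i}^p]\big|\le2\eta .$$
This variable is bounded. By Markov's inequality, $\beta=\mathbb E[\chi_p(U_i^p)\mid\theta,\pi_t,U_{-i}^p]$ satisfies $|\beta|\le3\eta$ w.o.p. In coordinate $i$, $\phi_t^p$ is proportional to $1+\beta\chi_p$. Take a union bound over $i$, $t$ and $p$. $\square$

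*f) Proof of Lemma 2(c):* After a turn without an abort, (10) fails for every $|G|\le1$. It continues to fail until the party speaks again. Before the party's first turn it fails by the Efron–Stein inequality. By Jensen's inequality, $(G-\mathbb E_iG)^2$ is at most the mean squared change in $G$ when $X_i$ is redrawn from $\mathcal M(\cdot\mid X_{-i})$.

Write $U_i^p$ as a function of $\theta$, $X_i$ and an independent uniform variable $V_i$. Define $U^{(i)}$ by tossing a fair coin and redrawing either $X_i$, as above, or $V_i$. Both moves preserve the joint law of $(X,V)$.

For scalar $g$ with $|g|\le1$, use $\mathrm{Var}\,g=\mathbb E_V\mathrm{Var}_Xg+\mathrm{Var}_V\mathbb E_Xg$. Bound the first term by the failure of (10), and the second by Efron–Stein. Since $w_i\ge1$,
$$\mathrm{Var}\,g(U^p)\le2\sum_i\mathbb E\big[w_i(g(U^p)-g(U^{(i)}))^2\big]+\xi. \tag{12}$$

For vector-valued $g$ with $\|g\|\le1$, let $\zeta$ be a uniform sign vector, so that $\mathrm{Var}\,g=\mathbb E_\zeta\mathrm{Var}\langle\zeta,g\rangle$. Clip $\langle\zeta,g\rangle$ at $\pm\xi^{-1/4}$. Its fourth moment is at most $3$, so clipping has mean squared error at most $3\sqrt\xi$. Clipping does not increase increments. Apply (12) to the rescaled clipped function and average over $\zeta$. This gives (4) with additive error $8\sqrt\xi$. $\square$
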